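# Non-Poisson Point Processes with Poisson First-Order Scattering Statistics for Spline Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Gabor scattering moments of Perlmutter, He and Hirn identify a Poisson process among all point processes. For every piecewise polynomial window in dimension $d\ge2$, we construct a stationary, finitely dependent, non-Poisson point process whose first-order moments are exactly Poisson at every scale, frequency and exponent. The construction extends to inhomogeneous compound processes, and to $d=1$ when the charges have a density bounded below on an interval. It also matches higher-order moments whose later exponents are even and have bounded product. Some hypothesis on the window is necessary: for a generic nonnegative window, first-order moments determine the law among stationary, finitely dependent, nonnegative random measures with a local exponential moment.

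## 1. Introduction

Random point patterns are often summarized by the averaged outputs of a convolutional network, and these averages are then used to classify a pattern or to synthesize new ones. Such a summary need not determine the process that generated the data. It is therefore important to know whether it can at least recognize the basic null model, the Poisson process.

The scattering transform [12] is a network in which this question can be posed exactly. Its expected values, the scattering moments, were analyzed for Poisson and self-similar processes in [4], and a general theory for stationary inputs and non-wavelet filters is developed in [5]. Perlmutter, He and Hirn [15] used Gabor-type filters, with independent scale and frequency, and allowed arbitrary exponents. They showed that the small-scale moments of a compound Poisson process encode its intensity and the moments of its charges. The long version of [15] closes by asking whether these measurements distinguish Poisson processes from other point processes, and a similar question for wavelets is noted in [3].

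In this paper we show that, for spline windows in dimension $d\ge 2$, the first-order measurements do not. A single non-Poisson process reproduces the whole distribution of every Gabor coefficient. Thus no further term in the expansions of [15], and no use of large scales, high frequencies or other exponents, can turn the first-order results into a characterization. We also prove that generic windows behave in the opposite way.

The closest earlier examples concern counts. Poisson counts on all finite unions of intervals characterize the Poisson process [16]. Poisson counts on intervals do not, by examples of Shepp (see [8]) and Moran [13], and Szász [17] matched the joint counts of any fixed number of consecutive intervals. Moran [14] treated convex sets in the plane, and Baddeley and Silverman [1] matched second-order statistics. In the positive direction, a thinned projection identifies the Poisson process under a Palm domination hypothesis [7].

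From the classical examples we take the idea of perturbing the joint law of finitely many points. Their cancellations involve indicator functions, whereas a Gabor filter takes a continuum of values and may oscillate arbitrarily fast. Our new ingredient is a determinant of differential operators that cancels all of these filters at once. The operators come from a dimension count of the kind used by Lipshitz [11] for D-finite series. The fact that a differential equation makes a matrix of moments singular has been used for reconstruction in [2, 10].

Section 2 fixes notation. Sections 3 and 4 treat Poisson and stable processes, Section 5 illustrates the cancellation, and Section 6 lists what remains open. Proofs are in the appendices.

## 2. Expected Scattering Moments

Let $w$ be a continuous real window supported in $[0,1]^d$. Following [15], set
$$g_\gamma(t)=w(t/s)\,e^{i\xi\cdot t},\qquad \gamma=(s,\xi)\in(0,\infty)\times\mathbb R^d .$$
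For a random signed measure $Y$, parameters $\gamma_1,\gamma_2,\dots$ and exponents $p_j\in[1,\infty)$, let
$$U_1Y=|g_{\gamma_1}*Y|^{p_1},\qquad U_jY=|g_{\gamma_j}*U_{j-1}Y|^{p_j}.$$
The scattering moments of order $m$ are the numbers $\mathbb E[U_mY(t)]$. In particular, the first-order moments are
$$S_{\gamma,p}Y(t)=\mathbb E\big[|g_\gamma*Y(t)|^p\big].$$
The invariant moments of [15] are averages over $t$, so the identities below hold for them as well.

We call $w$ a *spline* if there are a nonzero real polynomial $q_w$ and an integer $D_w$ such that $w$ is a polynomial of degree at most $D_w$ on each connected component of $\{q_w\neq0\}$. Tensor product B-splines and box splines are examples. A random measure is *finitely dependent* if its restrictions to any two sets further apart than some fixed distance are independent.

## 3. Imitations of Generalized Poisson Processes

Let $Y=\sum_jA_j\delta_{t_j}$ be a compound Poisson process. The points $t_j$ have a continuous intensity $\lambda$ with $0<\lambda_{\min}\le\lambda\le\|\lambda\|_\infty<\infty$. The charges $A_j$ are i.i.d., independent of the points, and have law $\mu$ with $\mu(\{0\})=0$. We work in either of two cases, each of which fixes an integer $k$:

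- **(A)** $\mu$ is arbitrary, and $k=d-1$.
- **(B)** $\mu$ dominates a positive multiple of Lebesgue measure on some interval, and $k=d$.

Gaussian charges, for instance, satisfy (B). For $R>0$, we call $\widetilde Y=\sum_j\widetilde A_j\delta_{\tilde t_j}$ an *$R$-imitation* of $Y$ if it has the following properties.

- **(a)** It is finitely dependent, and its law is invariant under every translation that preserves $\lambda$.
- **(b)** On every bounded set its law has a bounded density with respect to that of $Y$. On every set of diameter at most $R$ the two laws are equal.
- **(c)** The pairs $(\tilde t_j,\widetilde A_j)$ do not form a Poisson process. In case (A), the points $\tilde t_j$ alone do not form one.

If $\lambda$ is constant, the laws of $Y$ and $\widetilde Y$ are distinct and ergodic, hence mutually singular. A single realization on $\mathbb R^d$ then tells them apart almost surely.

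### 3.1. First-Order Scattering Moments

If $f$ is a real linear combination of the real and imaginary parts of Gabor filters, then $e^{iaf(t)}$ is what a point at $t$ with charge $a$ contributes to a characteristic function. Under the hypotheses below, this function locally solves a linear differential equation whose size does not depend on the scales or frequencies. This leads to our main result.

**Theorem 1.** *Let $w$ be a spline, $K\ge1$ and $R>0$. In case (A) or (B), there is an $R$-imitation $\widetilde Y$ of $Y$ such that*
$$\big(g_{\gamma_j}*\widetilde Y(\tau_j)\big)_{j=1}^K\ \overset{d}{=}\ \big(g_{\gamma_j}*Y(\tau_j)\big)_{j=1}^K\tag{1}$$
*for all $\tau_j\in\mathbb R^d$ and all $\gamma_j=(s_j,\xi_j)$ for which $\xi_1,\dots,\xi_K$ take at most $k$ distinct nonzero values. In particular, if $k\ge1$, then*
$$S_{\gamma,p}\widetilde Y(t)=S_{\gamma,p}Y(t)\qquad\text{for all }\gamma,\ p\text{ and }t.\tag{2}$$

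Taking $\mu=\delta_1$, constant $\lambda$ and $d\ge2$ gives a stationary simple point process that is not Poisson and has exactly the Poisson first-order moments. For $d=1$ and unit charges the theorem covers $\xi=0$, and so it applies to the real wavelet transform with a compactly supported spline wavelet.

The phenomenon is not confined to splines. The second window below is the $d$-fold product of the smooth bump used in the experiments of [15].

**Theorem 2.** *For every $R>0$, there is an $R$-imitation of $Y$ satisfying (2) in each of the following situations.*

1. *$d\ge3$, case (A) holds, and $w$ is any continuous window that is radial about some point.*
2. *$k\ge2$, and $w(t)=\prod_{j=1}^d\exp\big(-1/(4t_j-4t_j^2)\big)$ on $(0,1)^d$.*

### 3.2. Higher-Order Scattering Moments

A scattering path uses only one filter in its first layer. The joint laws in (1) therefore give information about deeper layers too.

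**Theorem 3.** *Let $\widetilde Y$ be as in Theorem 1, with $k\ge1$. Let $m\ge2$ and assume $\mathbb E|A_1|^{p_1\cdots p_m}<\infty$. Then $\mathbb E[U_m\widetilde Y(t)]=\mathbb E[U_mY(t)]$ for all $t$ and all frequencies, provided that one of the following holds.*

1. *$\sqrt d\,(s_1+\dots+s_m)\le R$, with arbitrary exponents.*
2. *$p_2,\dots,p_m$ are even integers with $p_2\cdots p_m\le K$, with arbitrary $p_1$ and arbitrary scales.*

By (2) and the first part, every moment appearing in Theorems 1–4 of [15] is the same for $Y$ and $\widetilde Y$ once the scales are small. By the second part with $K=2$, a second layer with exponent $2$ does not separate them at any scale.

### 3.3. Generic Windows

One might expect imitations to exist for every window. The next result rules this out. For $r\in\{0,1,\dots,\infty\}$, let $\mathcal W^r$ be the set of nonnegative $C^r$ functions on $\mathbb R^d$ supported in $[0,1]^d$, with the $C^r$ topology. Let $\mathcal M$ be the class of stationary, finitely dependent, nonnegative random measures $Y$ such that $\mathbb E\,e^{cY([0,1]^d)}<\infty$ for some $c>0$.

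**Theorem 4.** *For every $w$ in a dense $G_\delta$ subset of $\mathcal W^r$, the moments $S_{(s,0),p}Y(0)$, with $s>0$ and $p\in\mathbb N$, determine the law of $Y$ within $\mathcal M$.*

By (a) and (b), every imitation of an ordinary homogeneous Poisson process belongs to $\mathcal M$. Moreover, piecewise multilinear splines are dense in $\mathcal W^0$. For $d\ge2$, then, both behaviors occur densely in $\mathcal W^0$: one set of windows determines every law in $\mathcal M$, and another fails to determine even the Poisson law.

## 4. Comparison to Self-Similar Processes

Theorem 5 of [15] separates stable processes from Poisson processes by the rate at which the moments $\mathbb E|g_\gamma*dX(t)|^p$ decay at small scales. Since the jumps of a stable process form a Poisson process, Theorem 1 limits what these moments can certify.

**Theorem 5.** *Let $d=1$, let $w$ be a spline, and let $X$ be a symmetric $\alpha$-stable Lévy process with $1<\alpha<2$. There is a process $\widetilde X$ with stationary increments, neither self-similar nor Lévy, such that $g_\gamma*d\widetilde X(t)\overset d=g_\gamma*dX(t)$ for all $\gamma$ and $t$.*

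Thus exact agreement with the stable first-order moments, at all scales and frequencies, does not imply self-similarity.

## 5. Explicit Illustrations

We display the cancellation on a ball where the window is constant, so that $f(t)=b\cos(\xi\cdot t+\vartheta)$.

**Unit charges in the plane.** Let $u=e^{if}$, and let $\chi,\chi'$ be test functions with disjoint supports in the ball. The vectors $\int u\nabla\chi$ and $\int u\nabla\chi'$ are both multiples of $\xi$. Hence
$$h(t,t')=\partial_1\chi(t)\,\partial_2\chi'(t')-\partial_2\chi(t)\,\partial_1\chi'(t')$$
integrates to zero against $u(t)u(t')$, for all $b$, $\xi$ and $\vartheta$. Adding a small multiple of $h$ to the joint density of two points changes their law but not the law of $f(t)+f(t')$.

**Continuous charges on the line.** Now $u(t,a)=e^{iaf(t)}$ satisfies
$$\partial_t^2u+\xi^2(a\partial_a)^2u+\xi^2b^2a^2u=0 .$$
The coefficients depend on the filter, but the three operators do not. A $3\times3$ determinant, involving three points and their charges, eliminates the coefficients.

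## 6. Conclusion

We have shown that whether first-order Gabor scattering moments identify the Poisson process depends on the window. For $d\ge2$ they fail for every spline, while they succeed within $\mathcal M$ for a generic nonnegative window.

Our perturbations are small, and we do not estimate how much data is needed to detect them. The construction does not cover discrete charges on the line at nonzero frequencies, or the smooth bump on the line. Nor does it match large-scale second-order moments with second exponent $1$. It would be interesting to know whether imitations exist in the first two of these cases.

## A. Proof of Theorem 1

In case (A), put $I=\mathbb R$ and $\mu_0=\mu$. In case (B), choose a bounded open interval $I$ and $c>0$ such that $\mu_0:=c\,\mathrm{Leb}|_I\le\mu$. Let $\rho=d\mu_0/d\mu\in[0,1]$. For $x=(t,a)$ we write $dx=dt\,\mu(da)$ and $d_0x=dt\,\mu_0(da)$.

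For $N\ge1$, set $\nu_N=\min(N+1,\#\operatorname{supp}\mu_0)$. This is the dimension of the space of polynomials of degree at most $N$ restricted to $\operatorname{supp}\mu_0$. Let $L_1,\dots,L_n$ list the operators
$$a^b\,t^\alpha\,\partial_t^\beta\,\partial_a^{b'},\qquad 0\le b<\nu_N,\quad \alpha,\beta\in\{0,\dots,N\}^d,$$
where $b'=0$ in case (A) and $0\le b'\le N$ in case (B). In both cases,
$$n=\nu_N\,(N+1)^{d+k+1}.\tag{3}$$
The formal transposes $L_\ell^\top$ satisfy $\int(L_\ell^\top\chi)\phi\,d_0x=\int\chi\,L_\ell\phi\,d_0x$ for $\chi\in C_c^\infty(\mathbb R^d\times I)$ and smooth $\phi$.

We say that a real Borel function $f$ is *annihilated on* an open ball $G\subset\mathbb R^d$ if there is $\theta\in\mathbb C^n\setminus\{0\}$ such that
$$\sum_{\ell=1}^n\theta_\ell\int(L_\ell^\top\chi)(x)\,e^{iaf(t)}\,d_0x=0\qquad\text{for all }\chi\in C_c^\infty(G\times I).\tag{4}$$
Let $\mathcal F_{N,D}$ consist of the bounded, compactly supported, real Borel functions $f$ with the following property: for some nonzero real polynomial $Q$ of degree at most $D$, $f$ is annihilated on every open ball on which $Q$ has no zero. This class contains $0$. It is translation invariant, because the span of the $L_\ell$ is invariant under translations in $t$.

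We need three lemmas. The first produces differential equations.

**Lemma 1.** *For each $D$ there is an $N$ with the following property. Let $q$ be a real polynomial of degree at most $D$ with no zero in an open ball $G$. Let $E_1,\dots,E_k$ be smooth, nowhere vanishing complex functions on $G$ such that every $q\,\partial_jE_r/E_r$ is a polynomial of degree at most $D$. Put*
$$\mathcal P_M=\operatorname{span}_{\mathbb C}\{t^\alpha E^\eta:\ \alpha\in\mathbb N_0^d,\ \eta\in\mathbb Z^k,\ |\alpha|+|\eta|\le M\},$$
*where $|\cdot|$ is the $\ell^1$ norm. Then every real $f$ with $f|_G\in\mathcal P_D$ is annihilated on $G$.*

*Proof.* We have
$$\dim\mathcal P_M\le(2M+1)^{d+k},\qquad \mathcal P_M\mathcal P_{M'}\subset\mathcal P_{M+M'},\qquad q\,\partial_j\mathcal P_M\subset\mathcal P_{M+D}.$$
Let $u=e^{iaf}$. We claim that $\partial_t^\beta\partial_a^{b'}u=q^{-|\beta|}Vu$, where $V$ is a polynomial in $a$ of degree at most $|\beta|$ with coefficients in $\mathcal P_{D(b'+2|\beta|)}$. For $\beta=0$ take $V=(if)^{b'}$. The inductive step is
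$$\partial_j(q^{-l}Vu)=q^{-l-1}\big(q\,\partial_jV-l(\partial_jq)V+iaV\,q\,\partial_jf\big)u .$$

Consequently each $q^{dN}u^{-1}L_\ell u$ is a polynomial in $a$ of degree at most $(d+1)N$ with coefficients in $\mathcal P_{C_0N}$, where $C_0=d+(2d+1)D$. Restricted to $G\times\operatorname{supp}\mu_0$, these $n$ functions lie in a space of dimension at most
$$\nu_{(d+1)N}\,(2C_0N+1)^{d+k}\le(d+1)\,\nu_N\,(2C_0N+1)^{d+k}.$$
By (3), this is less than $n$ once $N$ is large in terms of $d$ and $D$. Hence $\sum_\ell\theta_\ell L_\ell u=0$ on $G\times\operatorname{supp}\mu_0$ for some $\theta\ne0$. Integrating by parts gives (4). ∎

The vector $\theta$ depends on $f$. The second lemma removes this dependence.

**Lemma 2.** *Every open ball $G$ contains disjoint open balls $B_1,\dots,B_n$ for which there is a bounded real Borel function $h$ on $\prod_j(B_j\times\mathbb R)$ such that*
$$\Theta(v):=\int h(x_1,\dots,x_n)\prod_{j=1}^nv(x_j)\,dx_j$$
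*has the following properties.*

1. *$\Theta(e^{iaf})=0$ whenever $f$ is annihilated on $G$.*
2. *$\Theta(v)\ne0$ for some Borel $v$ with values in $[\frac12,\frac32]$. In case (A), $v$ can be taken to depend only on $t$.*

*Proof.* Choose any disjoint open balls $B_j\subset G$. For fixed $j$, consider the vectors
$$\Big(\int\chi\,L_\ell\phi\,d_0x\Big)_{\ell=1}^n\in\mathbb R^n,$$
where $\chi\in C_c^\infty(B_j\times I)$ is real and $\phi$ is a real polynomial, in $t$ alone in case (A).

These vectors span $\mathbb R^n$. Indeed, suppose $\theta$ is orthogonal to all of them. Then $L=\sum\theta_\ell L_\ell$ satisfies $L\phi=0$ on $B_j\times\operatorname{supp}\mu_0$ for every such $\phi$. The derivatives of a polynomial at a point can be prescribed freely, so the coefficient of each $\partial_t^\beta\partial_a^{b'}$ in $L$ vanishes on this set. That coefficient is a polynomial whose degree in $a$ is less than $\#\operatorname{supp}\mu_0$, so it is zero. Thus $\theta=0$.

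We may therefore choose pairs $(\chi_j,\phi_j)$, one ball at a time, whose $n$ vectors are linearly independent. Define
$$h(x_1,\dots,x_n)=\det\big[\rho(a_j)\,(L_\ell^\top\chi_j)(x_j)\big]_{\ell,j=1}^n .$$
By multilinearity in the columns,
$$\Theta(v)=\det\Big[\int(L_\ell^\top\chi_j)\,v\,d_0x\Big]_{\ell,j=1}^n .$$
For $v=e^{iaf}$, equation (4) says that the rows are linearly dependent, which proves the first property.

Let $\phi$ equal $\phi_j$ on $B_j\times I$ and $0$ elsewhere. It is bounded, and $\Theta(\phi)\ne0$. The polynomial $\delta\mapsto\Theta(1+\delta\phi)$ has leading coefficient $\Theta(\phi)$. Hence $v=1+\delta\phi$ has the second property for a suitable small $\delta$. ∎

The third lemma builds the process.

**Lemma 3.** *For all $N$, $D$ and $R$, there is an $R$-imitation $\widetilde Y$ of $Y$ such that $\mathbb E\,e^{i\int f\,d\widetilde Y}=\mathbb E\,e^{i\int f\,dY}$ for every $f\in\mathcal F_{N,D}$.*

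*Proof.* **The perturbation.** Let $C=(0,1)^d$, and choose a product grid of $J=(D+1)^d$ points in $C$. No nonzero polynomial of degree at most $D$ vanishes on the whole grid. Let $G_1,\dots,G_J\subset C$ be disjoint open balls centered at the grid points. If their radii are small enough, every nonzero real polynomial of degree at most $D$ is free of zeros on at least one $G_l$. Otherwise, letting the radii tend to zero and taking a limit of normalized polynomials would give one that vanishes on the grid.

Apply Lemma 2 in each $G_l$, and let $\Theta_*$ be the product of the resulting $J$ functionals. It depends only on the values of $v$ over $C$, and
$$\Theta_*(e^{iaf})=0\quad\text{for all }f\in\mathcal F_{N,D}.\tag{5}$$
In particular $\Theta_*(1)=0$. Combining the functions from the second part of Lemma 2 gives a positive bounded $v^0$, equal to $1$ for $t\notin C$, with $\Theta_*(v^0)\ne0$.

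Write $v_z(t,a)=v(t+z,a)$ and $z_0=(R+2,0,\dots,0)$. Set
$$\Psi(v)=\Theta_*(v)\,\Theta_*(v_{z_0}).$$
The second factor will keep the perturbation from disappearing when we average over translations. We can write
$$\Psi(v)=\int h_*(x_1,\dots,x_M)\prod_{j=1}^Mv(x_j)\,dx_j,$$
where $M=2nJ$, $h_*$ is real and bounded, and the $t_j$ range over disjoint balls $B_1,\dots,B_M$. Let $B$ be the union of these balls.

**The process.** The pairs $(t_j,A_j)$ form a Poisson process $\Pi$ with intensity $\lambda(t)\,dx$. We use the standard facts on Poisson processes in [9]. For bounded Borel $v$ equal to $1$ when $t$ is outside a bounded set, the generating functional of $\Pi$ is
$$\mathcal G(v)=\mathbb E\prod_{x\in\Pi}v(x)=\exp\int(v-1)\lambda\,dx .$$
If $\Pi$ has exactly one point $(t_j,a_j)$ over each ball $B_j+z$, put
$$H_z=\frac{h_*\big((t_1-z,a_1),\dots,(t_M-z,a_M)\big)}{\lambda(t_1)\cdots\lambda(t_M)} .$$
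Otherwise put $H_z=0$. The Poisson density on $B+z$ gives
$$\mathbb E\Big[H_z\prod_{x\in\Pi,\ t\in B+z}v(x)\Big]=e^{-\int_{B+z}\lambda(t)\,dt}\;\Psi(v_z).\tag{6}$$
Fix $\varepsilon>0$ with $\varepsilon\|h_*\|_\infty\lambda_{\min}^{-M}\le\frac12$. Since $\Psi(1)=0$, the function $1+\varepsilon H_z$ is a probability density with values in $[\frac12,\frac32]$.

Fix $\Delta>\operatorname{diam}B$. From an auxiliary unit-rate Poisson process on $\mathbb R^d$, keep the points that have no other point within distance $\Delta$, and call the result $Z$. This Matérn process is stationary, has positive intensity, and is independent on sets more than $2\Delta$ apart. The sets $B+z$, $z\in Z$, are disjoint.

Given $Z$, define $\widetilde\Pi$ independently over each $B+z$ and over the complement of their union. Over $B+z$, use the law with density $1+\varepsilon H_z$ with respect to that of $\Pi$. Over the complement, use the law of $\Pi$. Let $\widetilde Y=\sum_{(t,a)\in\widetilde\Pi}a\,\delta_t$. By (6), the generating functional of $\widetilde\Pi$ is
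$$\widetilde{\mathcal G}(v)=\mathcal G(v)\;\mathbb E\prod_{z\in Z}\Big(1+\varepsilon\,e^{-\int_{(B+z)\times\mathbb R}v\lambda\,dx}\;\Psi(v_z)\Big).\tag{7}$$
Only a bounded number of factors differ from $1$, since $Z$ is $\Delta$-separated and $\Psi(1)=0$.

Let $f\in\mathcal F_{N,D}$ and $v=e^{iaf}$. By (5) and translation invariance of $\mathcal F_{N,D}$, every $\Psi(v_z)$ vanishes. So $\widetilde{\mathcal G}(v)=\mathcal G(v)$, which is the asserted equality of characteristic functions.

**Properties (a) and (b).** The construction commutes with translations that preserve $\lambda$. Two sets more than $3\Delta$ apart meet no common $B+z$, and the parts of $Z$ that affect them are independent. This proves (a).

A bounded set meets a bounded number of the $B+z$, which gives the bounded density. Suppose $v=1$ outside a set of diameter at most $R$. For every $z$, that set misses one of the cubes $C+z$ and $C+z_0+z$. One factor of $\Psi(v_z)$ is then $\Theta_*(1)=0$, so $\widetilde{\mathcal G}(v)=\mathcal G(v)$. This proves (b).

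**Property (c).** Let $F(z)=\Theta_*(v^0_z)$. This function is real, and it is continuous because translation is continuous in $L^1$. It is nonzero at $0$ and vanishes unless $|z|_\infty<1$. Take $v=v^0\,v^0_{-z_0}$. A translate of $C$ meets at most one of $C$ and $C+z_0$, so
$$\Theta_*(v_z)=F(z)+F(z-z_0).$$
The functions $F$, $F(\cdot-z_0)$ and $F(\cdot+z_0)$ have disjoint supports. Therefore
$$\Psi(v_z)=\big(F(z)+F(z-z_0)\big)\big(F(z+z_0)+F(z)\big)=F(z)^2 .$$
Every factor in (7) is thus at least $1$. With positive probability $Z$ has a point where $F\neq0$, and the corresponding factor exceeds $1$. Hence $\widetilde{\mathcal G}(v)>\mathcal G(v)$.

By (b), $\widetilde\Pi$ and $\Pi$ have the same intensity measure. If $\widetilde\Pi$ were Poisson, their generating functionals would be equal, so it is not. In case (A), $v$ depends only on $t$, and the same argument applies to the points without their charges. ∎

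*Proof of Theorem 1.* Let $D=\max(K\deg q_w,\,D_w+1)$, take $N$ from Lemma 1, and take $\widetilde Y$ from Lemma 3. Given $\gamma_j$ and $\tau_j$ as in the theorem, and $\zeta\in\mathbb C^K$, set
$$f(t)=\operatorname{Re}\sum_{j=1}^K\zeta_j\,g_{\gamma_j}(\tau_j-t),\qquad Q(t)=\prod_{j=1}^Kq_w\Big(\frac{\tau_j-t}{s_j}\Big).$$
On a ball $G$ where $Q$ has no zero, each $w((\tau_j-t)/s_j)$ is a polynomial of degree at most $D_w$. Choose $\omega_1,\dots,\omega_k$ to include all the nonzero $\xi_j$. Then $f|_G\in\mathcal P_D$ with $q=1$ and $E_r=e^{i\omega_r\cdot t}$.

By Lemma 1, $f\in\mathcal F_{N,D}$. As $\zeta$ is arbitrary, Lemma 3 shows that the two vectors in (1) have the same characteristic function. ∎

## B. Proof of Theorem 2

Let $f(t)=\operatorname{Re}\big(\zeta\,g_\gamma(\tau-t)\big)$. By Lemma 3, it suffices to find $N$ and $D$ such that $f\in\mathcal F_{N,D}$ for all $\zeta$, $\gamma$ and $\tau$.

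In the first situation, $w((\tau-t)/s)$ is radial about some point $t_*$. Since $d\ge3$, there is a nonzero skew-symmetric matrix $\Omega$ with $\Omega\xi=0$. The rotations $t\mapsto t_*+e^{\vartheta\Omega}(t-t_*)$ preserve both $f$ and Lebesgue measure. Hence
$$\int\chi\big(t_*+e^{\vartheta\Omega}(t-t_*),a\big)\,e^{iaf(t)}\,d_0x$$
does not depend on $\vartheta$. Differentiating at $\vartheta=0$ gives (4) for the operator $L=\Omega(t-t_*)\cdot\nabla_t$, which satisfies $L^\top=-L$. Thus $f\in\mathcal F_{1,1}$, with $Q=1$.

In the second situation, put $y=(\tau-t)/s$ and $Q=\prod_jy_j(1-y_j)$. On a ball where $Q$ has no zero, either $f=0$, or $f$ is a linear combination of $E_1E_2$ and $E_1E_2^{-1}$, where $E_1=w(y)$ and $E_2=e^{i\xi\cdot t}$. We have
$$\frac{\partial_jE_1}{E_1}=-\frac{1-2y_j}{4s\,y_j^2(1-y_j)^2}.$$
So Lemma 1 applies with $q=Q^2$, $D=4d$, and $E_r=1$ for $r>2$. ∎

## C. Proof of Theorem 3

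The variable $U_mY(t)$ depends only on the restriction of $Y$ to the cube $t-[0,s_1+\dots+s_m]^d$. The first part therefore follows from (b).

For the second part, let $K'=p_2\cdots p_m\le K$. In each layer $j\geq 2$, expand $|z|^{p_j}=z^{p_j/2}\,\bar z^{\,p_j/2}$. By induction on the number of layers,
$$U_mY(t)=\int\prod_{l=1}^{K'}\big|g_{\gamma_1}*Y(t-y_l)\big|^{p_1}\,\sigma(dy),$$
where $\sigma$ is a finite, compactly supported complex measure that does not depend on $Y$.

The expectation of the integrand is bounded in $y$, by Hölder's inequality and the moment assumption. It involves only the frequency $\xi_1$, so by (1) it is unchanged when $Y$ is replaced by $\widetilde Y$. Fubini's theorem completes the proof. ∎

## D. Proof of Theorem 4

We will use the following approximation lemma.

**Lemma 4.** *Let $F\in C_c^\infty(\mathbb R^M)$ and let $L\ge1$ be an integer. Then $F$ is a locally uniform limit of finite sums*
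$$c_0+\sum_{j\ge1}c_jF(\theta_j\,\cdot),\qquad\theta_j>0,\qquad\sum_{j\ge1}c_j\theta_j^{\,l}=0\quad(0\le l<L).$$

*Proof.* These sums form a vector space. By the Hahn–Banach theorem, it suffices to show that a compactly supported finite signed measure $\sigma$ that annihilates them also annihilates $F$.

The function $\varphi(\theta)=\int F(\theta u)\,\sigma(du)$ is smooth and bounded on $[0,\infty)$. All its finite differences of order $L$ on $(0,\infty)$ vanish, so it is a polynomial, and hence constant. Thus $\varphi(1)=\varphi(0)=F(0)\,\sigma(\mathbb R^M)=0$. ∎

*Proof of Theorem 4.* For $n\ge2$ and $u=(u_1,\dots,u_{n-1})\in\mathbb R^{d(n-1)}$, define
$$\Gamma_nf(u)=\int f(t)\prod_{j=1}^{n-1}f(t+u_j)\,dt .$$
Choose a countable family $\mathcal D$ of nonnegative $C_c^\infty$ functions such that every nonnegative $C_c$ function is a uniform limit of members of $\mathcal D$ supported in a common compact set.

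For $f\in\mathcal D$, $n\ge2$ and $J\ge1$, let $O_{f,n,J}$ be the set of $w\in\mathcal W^r$ with the following property. Some linear combination of $1$ and the dilates $\Gamma_nw(\theta\,\cdot)$, $\theta>0$, differs from $\Gamma_nf$ by less than $1/J$ on $\{|u|\le J\}$. This set is open, since $w\mapsto\Gamma_nw$ is continuous in the uniform norm.

We show that it is dense. By shrinking and mollifying, the nonnegative functions $w_0\in C_c^\infty((0,1)^d)$ are dense in $\mathcal W^r$. Fix such a $w_0$, a finite integer $r'\le r$, and a point $\tau\in(0,1)^d\setminus\operatorname{supp}w_0$. Let
$$w_\delta=w_0+\delta^{r'+1}f\big((\cdot-\tau)/\delta\big),\qquad L=d+n(r'+1)+1 .$$
For small $\delta$ we have $w_\delta\in\mathcal W^r$, and $w_\delta\to w_0$ in $C^{r'}$ as $\delta\to0$. The supports of the two summands stay a positive distance apart. So, for $u$ in a bounded set and $\delta$ small,
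$$\Gamma_nw_\delta(\delta u)=\Gamma_nw_0(\delta u)+\delta^{L-1}\,\Gamma_nf(u).$$
Use Lemma 4 to choose $c_j$ and $\theta_j$ that approximate $F=\Gamma_nf$ within $1/(2J)$ on $\{|u|\le J\}$. The conditions on the $c_j$ cancel the Taylor polynomial of $\Gamma_nw_0$ of degree $L-1$. Therefore
$$\delta^{1-L}\sum_{j\ge1}c_j\,\Gamma_nw_\delta(\delta\theta_ju)=\sum_{j\ge1}c_j\,\Gamma_nf(\theta_ju)+O(\delta)$$
uniformly on $\{|u|\le J\}$, and $w_\delta\in O_{f,n,J}$ for small $\delta$. This proves density. By Baire's theorem, the nonzero windows lying in every $O_{f,n,J}$ form a dense $G_\delta$ set.

Fix such a window, and suppose $Y,Y'\in\mathcal M$ have the same moments $S_{(s,0),p}$. After reflecting both measures, the nonnegative variables $\int w(t/s)\,Y(dt)$ and $\int w(t/s)\,Y'(dt)$ have the same moments, and hence the same cumulants. The first cumulant shows that the intensities agree.

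For $n\ge2$, stationarity gives a reduced cumulant measure $\kappa_n$ such that the $n$th cumulant of $\int f\,dY$ is $\int\Gamma_nf\,d\kappa_n$ [6, Vol. II, Ch. 12]. Joint cumulants vanish when the variables split into two independent groups. By finite dependence, $\kappa_n$ is therefore a finite signed measure with compact support. Define $\kappa_n'$ in the same way for $Y'$.

Since $\Gamma_n(w(\cdot/s))=s^d\,\Gamma_nw(\cdot/s)$, the measure $\sigma=\kappa_n-\kappa_n'$ annihilates every dilate $\Gamma_nw(\theta\,\cdot)$. Letting $\theta\to0$ and using $\Gamma_nw(0)=\int w^n>0$, we see that it also annihilates constants. By the choice of $w$, it annihilates $\Gamma_nf$ for every $f\in\mathcal D$.

Thus $\int f\,dY$ and $\int f\,dY'$ have the same moments for every $f\in\mathcal D$. They have exponential moments, so they have the same law. By approximation, the Laplace functionals of $Y$ and $Y'$ agree, and so do their laws. ∎

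## E. Proof of Theorem 5

Write $X=X_1+X_2$, where $X_1$ collects the jumps with size in $[1,2]$ and $X_2$ is an independent Lévy process. Then $Y=dX_1$ is a homogeneous compound Poisson process whose charges have density proportional to $a^{-1-\alpha}$ on $[1,2]$. Case (B) holds with $k=d=1$.

Take $\widetilde Y$ from Theorem 1, independent of $X_2$, and define $\widetilde X$ by $\widetilde X(0)=0$ and $d\widetilde X=\widetilde Y+dX_2$. Its increments are stationary by (a), and (1) gives $g_\gamma*d\widetilde X(t)\overset d=g_\gamma*dX(t)$.

By (c), the jumps of $\widetilde X$ with size in $[1,2]$ do not form a Poisson process in the time–size plane. So $\widetilde X$ is not a Lévy process. Its jumps with size in $[3,6]$ are those of $X_2$, and they do form a Poisson process. If $\widetilde X$ were self-similar with index $H>0$, rescaling time by $3^{1/H}$ would carry one of these two families onto the other in law. This is impossible. ∎
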